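# Memory of a Stochastic Neuronal Oscillator under Random Impulse Trains: The Weak-Noise Lyapunov Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The response of a noisy neuronal oscillator to time-varying impulses is a product of noncommuting Markov operators. The Lyapunov exponents of this product determine how long past activity persists. We study their weak-noise limits for phase oscillators (infinite relaxation rate) with smooth invertible phase transition curves, driven by impulses whose intervals are bounded below and have finite mean.

First, let amplitudes and intervals be independent and identically distributed. Assume that the intervals fill a range on which the rotation number varies, and that the phase transition curves share no rotational symmetry. Then every exponent converges. The limits are $j\lambda_a$ ($j\ge0$) and $j\lambda_r$ ($j\ge1$), where $\lambda_a<0$ is the exponent of the random attractor of the noiseless phase map and $-\lambda_r>0$ is that of its random repeller. Memory therefore decays with exponent $\max(\lambda_a,\lambda_r)$, which need not be the usual reliability exponent $\lambda_a$.

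Second, for any stationary ergodic input with one such attractor and one such repeller, the exponents converge when summed in consecutive pairs. In the weak-noise limit, forgetting is then at most $3/2$ times faster than the formula predicts. An example with additive noise attains this factor. No uniform hyperbolicity is assumed.

## I. Introduction

A neuron can encode its present input in the timing of its spikes only if it forgets what happened long before. For a periodically firing neuron, forgetting is usually measured by the Lyapunov exponent of the phase dynamics. When this exponent is negative, repetitions of a fluctuating input evoke the same spike times [2,3]. The exponent describes two nearby trajectories. An experiment, however, observes a distribution of phases over noisy trials, and this distribution need not relax at the same rate.

Yamanobe [1] described the distribution by a product of Markov operators, one for each impulse, called stochastic phase transition operators (SPTOs). He expressed the dependence of the firing rate on past activity through products of their transient parts, and examined numerically how long it lasts. He also pointed out the main difficulty: the factors do not commute, so it is unclear how they determine the spectral properties of the product.

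For periodic input there is only one operator. Its eigenvalues were used by Doi, Inoue and Kumagai [4] to define stochastic phase locking. Mayberry [5] found their weak-noise limits, in a pseudospectral sense. For a circle map with stable and unstable multipliers $c_s$ and $c_u$, the limits are $c_s^j$ ($j\ge0$) and $c_u^{-j}$ ($j\ge1$). Related results concern integrate-and-fire models [6] and Anosov flows [7]. These arguments use uniform hyperbolicity.

For time-varying input, a Doeblin condition gives exponential loss of memory at fixed noise (see, e.g., [8]), but the resulting bound degenerates as the noise vanishes. Eigenvalues must be replaced by Lyapunov exponents, which are notoriously discontinuous [9]. González-Tokman and Quas [10] computed these exponents for transfer operators of random expanding Blaschke products, and showed that arbitrarily weak Gaussian noise can make them collapse. The stability theorems known to us require a uniform bound [10], a randomization of the operators themselves [11,12], or a finite-dimensional setting [13]. None covers the SPTO, in which the noise is an averaged singular perturbation and the attractor repeatedly comes arbitrarily close to the repeller.

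In this paper, we determine the weak-noise limit of the whole Lyapunov spectrum for rich renewal inputs, as defined in Sec. II A (Theorem 2). For stationary inputs with one attractor and one repeller, we determine the limits of the exponents summed in pairs (Theorem 1). We show that the remaining freedom is real (Theorem 3).

The proofs use Sturm's theorem on sign changes [14], whose role in Lyapunov theory is known from [15]. Here it makes a space of frames compact, uniformly in the noise. We then pass to limits of invariant measures, as in [16], and classify them. The Karlin–McGregor formula [17] identifies the limits of odd dimension. A perturbation of the input, together with time reversal, identifies those of even dimension.

## II. Methods

### A. Stochastic phase oscillator and input impulses

Between impulses, the phase $\Phi\in\mathbb T=\mathbb R/\mathbb Z$ obeys the Itô equation
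$$d\Phi=(1+\epsilon^2b(\Phi))\,dt+\epsilon\,\sigma(\Phi)\,dW. \tag{1}$$
The functions $b,\sigma$ are smooth, $\sigma$ does not vanish identically on any arc, and $\epsilon$ is small. An impulse of amplitude $A$ moves $\Phi$ to $F_A(\Phi)$. The amplitude lies in a compact set $\mathcal A$, and $A\mapsto F_A$ is continuous into the group $\mathrm{Diff}$ of orientation-preserving $C^\infty$ diffeomorphisms of $\mathbb T$. The Poincaré oscillator of [1] with infinite relaxation rate is the case
$$b=\frac{\sin4\pi x}{4\pi},\qquad \sigma=-\frac{\sin2\pi x}{2\pi},\qquad F_A(x)=\frac{\arg(e^{2\pi ix}+A)}{2\pi},\quad |A|<1. \tag{2}$$

The input is the sequence $\omega=(A_n,I_n)_{n\in\mathbb Z}$ of amplitudes and interimpulse intervals. It is independent of $W$. Throughout, its law $\mathbb P$ is stationary and ergodic under the shift $\theta$, and
$$I_n\ge I_{\min}>0,\qquad \mathbb EI_0<\infty .$$
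The past $\omega^-$ consists of the terms with $n<0$, and the future $\omega^+$ of the others. The noiseless phase maps are $f_n=F_{A_n}+I_n$. We write $f^n=f_{n-1}\circ\dots\circ f_0$ and $f^{-n}=(f_{-1}\circ\dots\circ f_{-n})^{-1}$.

We call the input **reliable** if there are random points $a(\omega)\ne r(\omega)$, the attractor and the repeller, such that almost surely:

- $f_0(a)=a\circ\theta$ and $f_0(r)=r\circ\theta$;
- $|f^nJ|\to0$ for every closed arc $J\not\ni r$, and $|f^{-n}J|\to0$ for every closed arc $J\not\ni a$;
- $\lambda_a=\mathbb E\log f_0'(a)$ and $\lambda_r=-\mathbb E\log f_0'(r)$ are both negative.

By the ergodic theorem and uniform continuity,
$$\tfrac1n\log (f^n)'\to\lambda_a,\qquad \tfrac1n\log (f^{-n})'\to\lambda_r, \tag{3}$$
uniformly on closed arcs avoiding $r$ and $a$, respectively. We list the numbers $j\lambda_a$ ($j\ge0$) and $j\lambda_r$ ($j\ge1$), with repetitions, as
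$$0=\mu_0>\mu_1\ge\mu_2\ge\cdots,\qquad \Sigma_m=\mu_0+\dots+\mu_{m-1}.$$
In particular, $\mu_1=\max(\lambda_a,\lambda_r)$ and $\mu_2\ge2\mu_1$.

We call the input a **rich renewal input** if:

- **(R1)** $(A_n)$ and $(I_n)$ are independent i.i.d. sequences, and $\mathcal A$ is the support of $A_0$;
- **(R2)** for some $A\in\mathcal A$, the support of $I_0$ contains an interval on which the rotation number of $F_A+I$ is not constant;
- **(R3)** the functions $F_A'$, $A\in\mathcal A$, have no common period smaller than $1$.

Condition (R2) holds whenever the support contains an interval of length $1$, as for a Poisson train with dead time. Condition (R3) holds for (2) unless $\mathcal A=\{0\}$.

We shall use one elementary fact about orbits. Let $u_n$ lie in a compact subset of $\mathrm{Diff}$, and let $y_{n+1}=u_n(y_n)$. Suppose that $L_n=\prod_{j<n}u_j'(y_j)=e^{\beta n+o(n)}$ and $0<\gamma<-\beta$. Put $\rho_n=cL_ne^{-(\beta+\gamma)n}=e^{-\gamma n+o(n)}$. For small $c$, the mean value theorem gives
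$$u_nB(y_n,\rho_n)\subset B(y_{n+1},\vartheta\rho_{n+1}),\qquad \vartheta=e^{(\beta+\gamma)/2}<1, \tag{4}$$
where $B(y,\rho)$ is the arc with center $y$ and radius $\rho$.

### B. Stochastic phase transition operator

Let $\mathcal L$ be the Fokker–Planck operator of (1), and let $F_*$ denote push-forward. The SPTO and its products are
$$P_n=e^{I_n\mathcal L}(F_{A_n})_*,\qquad H_n=P_{n-1}\cdots P_0 .$$
These are the exact transition operators, which [1] approximates by Gaussian kernels. At $\epsilon=0$ we have $P_n=(f_n)_*$.

Two standard estimates are needed. First, let $\phi_t$ be the stochastic flow of (1), and let $\mathbf E$ denote expectation over $W$. In the rotating frame and on the time scale $\epsilon^2t$, the coefficients are bounded in $C^\infty$. The moment bounds for flows [18, Ch. 4] therefore give, for all $s$ and $p$,
$$\mathbf E\|\phi_t^{\pm1}-(\mathrm{id}\pm t)\|_{C^s}^p\le C(\epsilon^2t)^{p/2}\qquad(\epsilon^2t\le1). \tag{5}$$

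Second, for each $s$ there is $\kappa$ such that the transition density satisfies
$$\|p_t\|_{C^s(\mathbb T^2)}\le\epsilon^{-\kappa}\qquad(t\ge I_{\min}). \tag{6}$$
Indeed, put $t_0=I_{\min}/2$. Malliavin's integration by parts [19, Ch. V] gives the bound at $t_0$ if $X=\int_0^{t_0}\sigma(\Phi_u)^2du$ has all inverse moments, uniformly in $\epsilon$ and $\Phi_0$. If $X\le\delta$, the martingale part of $\Phi$ stays below $\delta^{1/4}$, outside an event of probability $2\exp(-\delta^{-1/2}/2)$. The path is then that close to a curve with speed in $[\frac12,2]$. This forces $X\ge c-C\delta^{1/4}$ with $c>0$, which is impossible for small $\delta$. The inverse moments follow. For $t\ge2t_0$, use the Chapman–Kolmogorov equation with a step $t_0$ at each end.

Thus $P_n$ is compact on $L^2$. By Kingman's theorem, the limits
$$S_m(\epsilon)=\lim_{n\to\infty}\tfrac1n\log\|{\wedge^m}H_n\|$$
exist almost surely and are constant. Lemma 2 shows that they are finite for small $\epsilon$. The **Lyapunov exponents** are $\Lambda_j=S_{j+1}-S_j$ for $j\ge0$, with $S_0=0$.

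Let $H_n^0$ be the restriction of $H_n$ to the space $L^2_0$ of functions with mean zero. On $\mathbb R\oplus L_0^2$,
$$H_n=\begin{pmatrix}1&0\\H_n1-1&\mathrm{Id}\end{pmatrix}\begin{pmatrix}1&0\\0&H_n^0\end{pmatrix}.$$
By (6), $H_n$ is bounded from $L^1$ to $L^2$, uniformly in $n\ge1$. Hence $\Lambda_0=0$, the exponents of $H_n^0$ are $\Lambda_1,\Lambda_2,\dots$, and
$$\Lambda_1=\lim_n\tfrac1n\log\sup_{h,h'}\|H_nh-H_nh'\|_{L^1}=\lim_n\tfrac1n\log\|Q_{n-1}\cdots Q_0\|_{L^1}. \tag{7}$$
Here $h,h'$ are probability densities. The operator $Q_nh=P_nh-h_n^*\int h$, with $h_n^*$ an invariant density of $P_n$, is the transient part used in [1]. So $\Lambda_1$ is the decay exponent of the memory studied there.

### C. Distributions with few sign changes

Fix $k\ge1$, put $d=2k+1$, and define the seminorm
$$\|\nu\|_*^2=\sum_{|j|\le k}|\hat\nu(j)|^2 .$$
Let $\mathcal C$ be the closure, under convergence of Fourier coefficients, of the smooth real functions with at most $2k$ sign changes around $\mathbb T$.

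**Lemma 1.** *Every $\nu\in\mathcal C$ satisfies $|\hat\nu(n)|\le C(1+|n|)^{2k}\|\nu\|_*$. Hence $\{\nu\in\mathcal C:\|\nu\|_*=1\}$ is compact in $H^{-2k-1}$. Moreover $P_n\mathcal C\subset\mathcal C$, and for small $\epsilon\ge0$,*
$$e^{-C_0(1+I_n)}\|\nu\|_*\le\|P_n\nu\|_*\le e^{C_0(1+I_n)}\|\nu\|_*\qquad(\nu\in\mathcal C). \tag{8}$$

*Proof.* Let $h$ be smooth with $2l\le2k$ sign changes. Choose points $x_i$ so that $hw$ has constant sign, where $w=\prod_{i=1}^{2l}\sin\pi(x-x_i)$. Since $w$ is a trigonometric polynomial of degree $l$,
$$\int|hw|=\Big|\int hw\Big|\le C\|h\|_* .$$
Put $z=e^{2\pi ix}$, and interpolate $z^{n+l}$ at the points $e^{2\pi ix_i}$ by Newton's formula. On the unit circle, its divided differences of order at most $2l$ are $O((1+|n|)^{2l})$. Thus $z^n=\tau+Rw$, where $\tau$ is a trigonometric polynomial of degree at most $l$, and both $\tau$ and $R$ are $O((1+|n|)^{2k})$. Integrating against $h$ gives the first bound, which passes to limits. Compactness follows.

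Push-forward preserves the number of sign changes. A nondegenerate parabolic equation on the circle does not increase it [14]. Replace $\sigma^2$ by $\sigma^2+\delta$ and let $\delta\to0$. Since $\mathcal C$ is closed, it is invariant under $e^{t\mathcal L}$.

Finally, $e^{t\mathcal L}(F_A)_*\nu$ is continuous in $(\epsilon,t,A,\nu)$, and it is nonzero when $\epsilon=0$ and $\nu\ne0$. The same is true without the impulse. Compactness gives two-sided bounds for $t\le1$ and small $\epsilon$, and iteration gives (8). ∎

Let $\mathcal F$ be the compact space of $\|\cdot\|_*$-orthonormal frames $\mathbf v=(\nu_1,\dots,\nu_d)$ whose span lies in $\mathcal C$. Write $V_m=\mathrm{span}(\nu_1,\dots,\nu_m)$. Let $\Theta_\epsilon$ send $(\omega,\mathbf v)$ to $\theta\omega$ and the Gram–Schmidt orthonormalization of $P_0\mathbf v$. Put
$$\varphi_m^\epsilon(\omega,\mathbf v)=\log\|P_0\nu_1\wedge\dots\wedge P_0\nu_m\|_* .$$
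Both $\Theta_\epsilon$ and $\varphi_m^\epsilon$ are jointly continuous in $(\epsilon,\omega,\mathbf v)$, including at $\epsilon=0$. Also $|\varphi^\epsilon_m|\le C(1+I_0)$, and $\Theta_0$ is invertible.

**Lemma 2.** *For small $\epsilon>0$ there is a $\Theta_\epsilon$-invariant probability measure $\eta_\epsilon$, with marginal $\mathbb P$, such that $S_m(\epsilon)=\int\varphi_m^\epsilon\,d\eta_\epsilon$ for all $m\le d$. Every sequence $\epsilon\to0$ has a subsequence along which $\eta_\epsilon$ converges weakly to a $\Theta_0$-invariant measure $\eta$, and*
$$S_m(\epsilon)\to\int\varphi_m^0\,d\eta .$$
*Under (R1), the pair $(\omega^-,\mathbf v)$ is independent of $\omega^+$ under $\eta$.*

*Proof.* A nonzero trigonometric polynomial of degree at most $k$ has at most $2k$ zeros, counted with multiplicity. By Rolle's theorem and compactness, any $h_1,\dots,h_d$ that are $C^{2k}$-close to the real trigonometric basis span a subspace of $\mathcal C$. Together with (8), this shows that $S_m>-\infty$.

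By the multiplicative ergodic theorem for compact operators [20], for almost every $\omega$ all vectors of $\wedge^mL^2$ outside a proper closed subspace grow at rate $S_m$. Perturb each Fourier coefficient of each basis function independently, by a small nonatomic and rapidly decreasing amount. A nonzero continuous multilinear form almost surely does not vanish at the resulting functions. By Fubini's theorem, we can therefore fix $h_1,\dots,h_d$ such that $h_1\wedge\dots\wedge h_m$ grows at rate $S_m$ for almost every $\omega$ and all $m\le d$.

On $\mathcal C$ we have $\|\nu\|_*\le\|\nu\|_{L^2}$ and $\|P_n\nu\|_{L^2}\le C_\epsilon\|\nu\|_*$. So the growth rate is the same in $\|\cdot\|_*$. Let $\mathbf v_0$ be the frame obtained from the $h_i$. Take $\eta_\epsilon$ to be a limit of Cesàro averages of the laws of $\Theta_\epsilon^n(\omega,\mathbf v_0)$.

All these measures have marginal $\mathbb P$. Hence they are tight, and the functions $\varphi_m^\epsilon$ are uniformly integrable. Invariance and the integral formulas follow by continuity. Independence holds for each law and is preserved by the averages and limits. ∎

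### D. Limiting modes

From now on the input is reliable, and $\eta$ is a limit from Lemma 2.

**Lemma 3.** *For $\eta$-almost every $(\omega,\mathbf v)$, each $\nu\in V_d$ is smooth on $\mathbb T\setminus\{a\}$. If $\nu$ and all its derivatives vanish at $r$, then $\nu$ is supported at $a$.*

*Proof.* Put $C_1=C_0(2+\mathbb EI_0)$, and fix any integer $s$ with $(s+1)\lambda_r+C_1\le-3$. There is $\kappa\ge1$ such that, for $\nu\in\mathcal C$ and any arc $B$ of radius $\rho\le\frac14$ on which $\nu$ is smooth,
$$\|P_n\nu\|_{C^s}\le\epsilon^{-\kappa}\|\nu\|_*,\qquad \max_{j<s}\sup_B|\nu^{(j)}|\le C\rho\sup_B|\nu^{(s)}|+C\rho^{-\kappa}\|\nu\|_* . \tag{9}$$
The first inequality follows from (6) and Lemma 1. For the second, Lemma 1 bounds the average of $\nu^{(j)}$ against a bump function in $B$. Apply the mean value theorem for $j=s-1,\dots,0$.

*A bound uniform in the noise.* Fix a typical $\omega$. Constants may now depend on $\omega$, but not on $\epsilon$. Apply (4) with
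$$u_n=f_{-n-1}^{-1},\qquad y_n=r(\theta^{-n}\omega),\qquad \gamma=\min\{|\lambda_r|/2,\ 1/(4\kappa)\}.$$
Write $B_n=B(y_n,\rho_n)$ and $N=\lceil\kappa\log(1/\epsilon)\rceil$. Then $\rho_n\ge c\,\epsilon^{3/8}$ for $n\le N$.

Consider any $h_0,\dots,h_{N+1}\in\mathcal C$ with $h_n=P_{-n-1}h_{n+1}$ and $\|h_0\|_*=1$. By (8) and (9), for $n\le N$,
$$\|h_n\|_*\le Ce^{C_1n},\qquad \|h_n\|_{C^s}\le C\epsilon^{-\kappa}e^{C_1n}.$$
For $n<N$ we have $h_n=\mathbf E[(h_{n+1}\circ U_n)U_n']$, where $U_n$ is the inverse of the noisy phase map for that step.

Since $I_{-n-1}\le CN$, estimate (5) gives $\|U_n-u_n\|_{C^{s+1}}\le\epsilon^{1/2}$ outside an event whose probability is smaller than every power of $\epsilon$. By Hölder's inequality, this event contributes at most $1$ to $h_n^{(s)}$ for small $\epsilon$. On its complement, $U_nB_n\subset B_{n+1}$ by (4), and $U_n'=u_n'(y_n)(1+O(\rho_n))$ on $B_n$.

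Put $z_n=\sup_{B_n}|h_n^{(s)}|$. Differentiate $s$ times, and bound the lower derivatives by (9). This gives
$$z_n\le u_n'(y_n)^{s+1}(1+C\rho_n)\,z_{n+1}+C\rho_n^{-\kappa}e^{C_1n}.$$
We have $\sum\rho_n<\infty$, $\rho_n^{-\kappa}\le Ce^n$ and $L_n^{s+1}e^{C_1n}\le Ce^{-2n}$. Iteration yields
$$z_0\le Ce^{-2N}\epsilon^{-\kappa}+C\sum_ne^{-n}\le C .$$

*Passage to the limit.* By invariance, $\eta_\epsilon$-almost every frame spans a subspace of $P_{-1}\cdots P_{-N-1}\mathcal C$. Hence, for almost every $\omega$, there are an open arc $B\ni r$ with rational endpoints and an integer $M$ such that, for $\epsilon<1/M$ in the subsequence,
$$\|\nu^{(s)}\|_{L^\infty(B)}\le M\|\nu\|_*\qquad(\nu\in V_d) \tag{10}$$
for almost every frame over $\omega$. For fixed $B$ and $M$, this is a closed condition on frames. Because the marginal is fixed, weak convergence persists after restriction to any measurable set of inputs. There are countably many pairs $(B,M)$, so (10) also holds $\eta$-almost everywhere.

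By Poincaré recurrence, there are $M$ and infinitely many $n$ such that (10) holds for $f^{-n}_*V_d$ on $B(y_n,1/M)$. Let $J$ be a closed arc containing $r$ but not $a$. For large $n$, the arc $f^{-n}J$ lies in $B(y_n,1/M)$. Since $s$ can be arbitrarily large, smoothness follows. If $\nu$ is flat at $r$, then (3), (8) and Taylor's formula give, along these $n$,
$$\int_J|\nu|=\int_{f^{-n}J}|f^{-n}_*\nu|\le CMe^{C_1n}|f^{-n}J|^{s+1}\to0 .\qquad∎$$

We attach labels to $V_m$ as follows.

- It has the *attractor label* $j\ge0$, of weight $j\lambda_a$, if it contains a distribution supported at $a$ of order exactly $j$.
- It has the *repeller label* $j\ge1$, of weight $j\lambda_r$, if it contains an element vanishing at $r$ to order exactly $j-1$.

By Lemma 3, $V_m$ has exactly $m$ labels. They are constant along orbits of $\Theta_0$, and the labels of $V_m$ are among those of $V_{m+1}$.

**Lemma 4.** *Almost everywhere, the Lyapunov exponents of $f_*^n$ on $V_m$ are the weights of its labels. Their sum $w(V_m)$ satisfies*
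$$\int\varphi_m^0\,d\eta=\int w(V_m)\,d\eta\le\Sigma_m .$$

*Proof.* Filter the elements supported at $a$ by their order, and the remaining elements by their order of vanishing at $r$. This gives an invariant full flag in $V_m$.

Push-forward multiplies the leading coefficient of $\delta_a^{(j)}$ by $f_0'(a)^j$. It multiplies the leading Taylor coefficient of a zero of order $j-1$ at $r$ by $f_0'(r)^{-j}$. These coefficients are measurable norms on the successive quotients of the flag. Changing to the quotient norm of $\|\cdot\|_*$ adds an integrable coboundary, whose time average is zero. The exponents of a triangular cocycle are those of its diagonal, which proves the first claim. It holds in the same way for each subspace of the flag. Finally, $m$ distinct labels have total weight at most $\Sigma_m$. ∎

### E. Non-colliding oscillators

**Lemma 5.** *For odd $m$, $\liminf_{\epsilon\to0}S_m(\epsilon)\ge\Sigma_m$.*

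*Proof.* Choose $p+q=m$ with $\Sigma_m=\binom p2\lambda_a+\binom{q+1}2\lambda_r$. To a pair of points $(a,r)$ we attach $m$ disjoint arcs. If $\mathrm{dist}(a,r)>4m\epsilon$, they are
$$a+\epsilon[2i,2i+1]\quad(0\le i<p),\qquad r+\epsilon[2i,2i+1]\quad(0\le i<q).$$
Otherwise they are $a+\epsilon[2i,2i+1]$ for $0\le i<m$.

Start $m$ oscillators, one in each arc attached to $(a,r)$. Give them the same input and independent noises. Consider the probability that they never meet and that, after $n$ steps, there is one in each arc attached to $(f^na,f^nr)$. Let $Y_n$ be its infimum over the starting points.

By the Karlin–McGregor formula [17], this probability is the determinant of the matrix of transition probabilities from the starting points to the final arcs, both listed in cyclic order. Indeed, colliding paths cancel upon exchange at the first collision. The other paths produce cyclic shifts, which are even permutations because $m$ is odd.

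Integrating over the starting points and using normalized indicator functions gives $\|{\wedge^m}H_n\|\ge Y_n$. The Markov property gives $Y_{n+n'}\ge Y_n\cdot Y_{n'}\circ\theta^n$. Hence
$$S_m(\epsilon)\ge\tfrac1n\mathbb E\log Y_n\qquad\text{for every }n. \tag{11}$$

On the scale $\epsilon$, the process is asymptotically Gaussian, because
$$\phi_t(x)=x+t+\epsilon\int_0^t\sigma(x+u)\,dW_u+O(\epsilon^2)$$
in probability. For increasing nonnegative $x_1,\dots,x_p$ and $y_1,\dots,y_p$, and for $L,v>0$,
$$\det\left[\frac{e^{-(y_j-Lx_i)^2/2v}}{\sqrt{2\pi v}}\right]\ge c_p\,v^{-p/2}\Big(\frac Lv\Big)^{\binom p2}e^{-(L^2|x|^2+|y|^2)/2v}\prod_{i<j}(x_j-x_i)(y_j-y_i). \tag{12}$$
To see this, expand $\det[e^{Lx_iy_j/v}]$ by the Cauchy–Binet formula. All terms are nonnegative, and we keep the first. By translation, the determinant is positive for any two increasing tuples.

We claim that, uniformly for small $\epsilon$,
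$$Y_n\ge\exp\Big(-C\sum_{j<n}(1+I_j)\Big). \tag{13}$$
Split each interval into pieces with lengths in $[I_{\min},2I_{\min}]$. It suffices to bound the probability for one piece, with or without an initial impulse, uniformly over all pairs $(a,r)$.

If there were no such bound, we could choose a sequence $\epsilon\to0$ along which the probability tends to zero and all parameters converge. If $\mathrm{dist}(a,r)/\epsilon$ stays bounded, the rescaled determinant tends to one Gaussian determinant. If this ratio tends to infinity, the determinant tends to a product of two. The limiting points are distinct, the limiting arcs are disjoint, and the variances are positive. So the limit is positive by (12), a contradiction. This proves (13).

Now fix $n$ and $\omega$, and let $\epsilon\to0$. The determinant splits into Gaussian blocks of sizes $p$ and $q$. Along either of the two orbits, let $L_j$ be the derivative of $f^j$. The Gaussian parameters are
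$$L=L_n,\qquad v=\sum_{j<n}(L_n/L_{j+1})^2\varsigma_j,\qquad c\le\varsigma_j\le CI_j,$$
where $\varsigma_j$ is the integral of $\sigma^2$ along the orbit during the $j$th interval. In particular $v\ge c\max(1,L^2)$, so the exponential factor in (12) is bounded below.

At the attractor, $L=e^{n\lambda_a+o(n)}$ and $v=e^{o(n)}$. At the repeller, $L=e^{-n\lambda_r+o(n)}$ and $v=L^2e^{o(n)}$. Therefore
$$\liminf_{\epsilon\to0}\log Y_n\ge n\binom p2\lambda_a+n\Big[\binom q2+q\Big]\lambda_r-o(n)=n\Sigma_m-o(n).$$
By (13), Fatou's lemma applies in (11), first as $\epsilon\to0$ and then as $n\to\infty$. ∎

## III. Results

### A. Stationary input

**Theorem 1.** *For every reliable input,*
$$\limsup_{\epsilon\to0}S_m(\epsilon)\le\Sigma_m\quad\text{for all }m,\qquad \lim_{\epsilon\to0}S_m(\epsilon)=\Sigma_m\quad\text{for odd }m.$$
*Consequently $\Lambda_{2k-1}+\Lambda_{2k}\to\mu_{2k-1}+\mu_{2k}$ for every $k\ge1$, and*
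$$\tfrac32\mu_1\le\tfrac12(\mu_1+\mu_2)\le\liminf_{\epsilon\to0}\Lambda_1\le\limsup_{\epsilon\to0}\Lambda_1\le\mu_1 .$$
*If $\lambda_a=\lambda_r$, then $\Lambda_j\to\mu_j$ for every $j$.*

*Proof.* Lemmas 2 and 4 give the upper bound, and Lemma 5 gives the lower bound. Since $\Lambda_{2k-1}\ge\Lambda_{2k}$, every limit point of $\Lambda_{2k-1}$ lies between $\frac12(\mu_{2k-1}+\mu_{2k})$ and $\mu_{2k-1}$. These two numbers coincide when $\lambda_a=\lambda_r$. ∎

### B. Renewal input

**Theorem 2.** *Every rich renewal input is reliable, and*
$$\lim_{\epsilon\to0}\Lambda_j(\epsilon)=\mu_j\qquad\text{for every }j\ge0 .$$
*In particular, the memory exponent (7) tends to $\max(\lambda_a,\lambda_r)$, whatever the functions $b$ and $\sigma$ allowed in (1).*

We assume (R1)–(R3) throughout this subsection. Let $G\subset\mathrm{Diff}$ be the closed semigroup generated by the support of $f_0$. The first part of the next lemma is a smooth analogue of the classification in [21]. The second is a form of the synchronization theorem for random circle maps [22]. We include both proofs.

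**Lemma 6.** *Either $G=\mathrm{Diff}$ or $G$ is the Möbius group. The input is reliable. The point $a$ depends only on $\omega^-$, the point $r$ depends only on $\omega^+$, and their laws are nonatomic with full support. In the Möbius case, $\lambda_a=\lambda_r$.*

*Proof.* By (R2), some $f=F_A+I$, with $I$ in the given interval, has Diophantine rotation number. By the Herman–Yoccoz theorem [23], $f$ is smoothly conjugate to a rotation. Hence $f^{-1}$ is a limit of positive powers of $f$. The maps $(F_A+I')\circ f^{-1}$ form an interval of rotations, so $G$ contains all rotations. For every $A\in\mathcal A$, the same argument applied to a suitable $F_A+t$ gives $F_A^{-1}\in G$. Thus $G$ is a group.

Consider the vector fields whose flows lie in $G$. By the Trotter formula they form a closed linear space. This space is invariant under $G$, hence closed under brackets. By rotation invariance, its complexification is the closed span of the fields $e^{2\pi inx}\partial_x$ with $n$ in a symmetric set $\mathcal S\ni0$.

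Brackets show that $n+n'\in\mathcal S$ for distinct $n,n'\in\mathcal S$. Repeated subtraction of the least positive element then shows that $\mathcal S$ is $\{0\}$, $\{0,\pm l\}$ or $l\mathbb Z$. The space contains each field $\partial_x/F_A'$, so (R3) leaves only two cases.

- If $\mathcal S=\mathbb Z$, then $G$ contains all flows. These generate a dense subgroup of $\mathrm{Diff}$, so $G=\mathrm{Diff}$.
- If $\mathcal S=\{0,\pm1\}$, then $G$ contains the Möbius group. Each $F_A'$ is a Poisson kernel, so $G$ equals that group.

In both cases $G$ preserves no probability measure. Baxendale's theorem [24] states that a compactly supported law on $\mathrm{Diff}$ with no common invariant probability measure has a stationary measure with negative Lyapunov exponent. Let $\pi_a$ be such a measure for $f_0$, and $\pi_r$ one for $f_0^{-1}$. Their supports are $G$-invariant, and so would be their finite sets of heaviest atoms. Hence both measures are nonatomic with full support.

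For an arc $J$, the sequence $\pi_r(f^nJ)$ is a bounded martingale. An arc with measure in $[\delta,1-\delta]$ can be shrunk below $\delta/2$ by a Möbius map. By compactness, this happens within a bounded number of steps with probability bounded below. The martingale therefore tends to $0$ or $1$. Thus $(f^n)^{-1}_*\pi_r\to\delta_r$ for a point $r(\omega^+)$ with law $\pi_r$, and closed arcs avoiding $r$ shrink.

The same argument backward in time gives $a(\omega^-)$ with law $\pi_a$. Equivariance is immediate, and $a\ne r$ by independence. The numbers $\lambda_a,\lambda_r$ are the exponents of $\pi_a,\pi_r$, so they are negative.

For Möbius maps, $f'(a)f'(r)=\sin^2\pi(fa-fr)/\sin^2\pi(a-r)$. Its logarithm is an integrable coboundary, so $\lambda_a=\lambda_r$. ∎

The next lemma constructs the linearizing coordinate at the attractor and bounds its singularity at the repeller. Put
$$L_n=(f^n)'(a),\qquad \chi_n(x)=\frac{\sin2\pi(f^nx-f^na)}{2\pi L_n}.$$

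**Lemma 7.** *Almost surely, $\chi_n$ converges in $C^\infty_{\rm loc}(\mathbb T\setminus\{r\})$ to a function $\chi$ with $\chi'>0$. If $p,q\ge1$ and $p\lambda_a>q\lambda_r$, then*
$$\int\big(1+\sup_n|\chi_n(x)|\big)^p\,\mathrm{dist}(x,r)^{q-1}\,dx<\infty .$$

*Proof.* On a closed arc containing $a$ but not $r$, write
$$\log\frac{(f^n)'}{L_n}=\sum_{j<n}\big[\log f_j'\circ f^j-\log f_j'(f^ja)\big].$$
The series converges uniformly by (3). If it converges in $C^s$, then $\|(f^j)'\|_{C^s}\le CL_j$, so it converges in $C^{s+1}$. This proves the first claim.

Fix $\delta>0$, and let $B(\omega)=B(r,\frac12\mathrm{dist}(a,r))$. For large $M$, the following event has positive probability: for all $n\ge0$,
$$\sup_{x\notin B}|\chi_n(x)|\le M,\qquad |f^{-n}B|\le Me^{n(\lambda_r+\delta)}.$$
The times $n_i\ge0$ at which $\theta^{n_i}\omega$ lies in this event satisfy $n_{i+1}/n_i\to1$.

The arc $J_i=(f^{n_i})^{-1}B(\theta^{n_i}\omega)$ contains $r$ and has length at most $Me^{n_i(\lambda_r+\delta)}$. Outside $J_i$, we have $|\chi_n|\le M/L_{n_i}$ for $n\ge n_i$. For $n\le n_i$, we use $|\chi_n|\le1/L_n$. Thus $\sup_n|\chi_n|\le Ce^{-n_i(\lambda_a-\delta)}$ outside $J_i$.

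Summing over the sets $J_i\setminus J_{i+1}$, we bound the integral by
$$C+C\sum_i\exp\big[-pn_{i+1}(\lambda_a-\delta)+qn_i(\lambda_r+\delta)\big].$$
This is finite for small $\delta$. ∎

**Lemma 8.** *Suppose that $\lambda_a\ne\lambda_r$ and $\liminf_{\epsilon\to0}S_{2k}<\Sigma_{2k}$. Then $\mu_{2k-1}>\mu_{2k}$, the number $\mu_{2k-1}$ is an integer multiple of $\lambda_r$, and $\mu_{2k}$ is an integer multiple of $\lambda_a$.*

*Proof.* Take $\eta$ along a sequence realizing the lower limit. By Lemmas 4 and 5, both $V_{2k-1}$ and $V_{2k+1}$ have maximal weight almost everywhere. So their labels form initial segments of the two ladders. The two additional labels of $V_{2k+1}$ have weights $\mu_{2k-1}$ and $\mu_{2k}$.

By hypothesis these weights differ, and with positive probability $V=V_{2k}$ has only the lower one. Call the higher label *missing* and the lower label *extra*. We show that the missing label is a repeller label and the extra label is an attractor label.

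*The labels do not depend on the future.* The state $Z=(\omega^-,\mathbf v)$ evolves as a stationary Markov chain $Z_n$ driven by $\omega^+$. Let $u(Z)$ be the conditional probability of given label sets for $V_{2k}$ and $V_{2k+1}$. The event is invariant, so Lévy's theorem shows that $u(Z_n)$ tends to its indicator. By stationarity, $u(Z)\in\{0,1\}$ almost surely. We may therefore fix $Z$, and with it $V$ and $a$, so that the same missing and extra labels occur for almost every $\omega^+$.

*The repeller labels have no gap.* The restrictions of the elements of $V$ to $\mathbb T\setminus\{a\}$ form a space whose dimension $q$ is the number of repeller labels. Its Wronskian vanishes at $r$ to a finite order, namely the sum of these labels minus $\binom{q+1}2$. Zeros of finite order are countable, and the law of $r$ is nonatomic. Hence the repeller labels are $1,\dots,q$. In particular, the missing and extra labels are not both repeller labels.

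*A missing attractor label forces an identity.* Suppose that the missing label is the attractor label $p\ge1$. Then $V$ contains $V^0=\mathrm{span}\{\delta_a^{(j)}:j<p\}$. There are two cases.

1. The extra label is the attractor label $p+1$. Let $V'$ consist of the elements of $V$ supported at $a$.
2. The extra label is the repeller label $q$, with $q\lambda_r<p\lambda_a$. Let $V'$ consist of the elements vanishing at $r$ to order at least $q-1$.

In both cases $V'/V^0$ is a line with exponent $\mu_{2k}<p\lambda_a$. By Lemma 4 and Oseledets' theorem, some $\nu\in V'\setminus V^0$ satisfies
$$\|f_*^n\nu\|_*=e^{n\mu_{2k}+o(n)}. \tag{14}$$

Let $\tilde\omega$ be an independent copy of the input, with repeller $\tilde r$. From here on, $L_n$, $\chi_n$ and $\chi$ refer to $\tilde\omega$. Generate a future by $l\ge0$ independent steps, with composed phase map $g$, followed by $\tilde\omega^+$. This future has the correct law, and its repeller is $g^{-1}\tilde r$.

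The function $(\chi_n-\chi_n(ga))^p$ equals $L_n^{-p}$ times a trigonometric polynomial, of degree $p$ and with bounded coefficients, composed with the $n$-step map of $\tilde\omega$. By (14) and Lemma 1, its pairing with $g_*\nu$ tends to zero. Lemma 7 permits passage to the limit, and gives
$$\Gamma(g):=\big\langle g_*\nu,\ (\chi-\chi(ga))^p\big\rangle=0. \tag{15}$$
Near $\tilde r$, this pairing is an absolutely convergent integral. Elsewhere it pairs a distribution with a smooth function. Elements of $V^0$ contribute zero, so we may normalize $\nu$ as follows.

In case 1, take a fixed $\nu\in V'\setminus V^0$, and let $\mathcal O=\{g\in\mathrm{Diff}:ga\ne\tilde r\}$. In case 2, add to the definition of $\mathcal O$ that the Wronskian is nonzero at $g^{-1}\tilde r$. Then take the unique $\nu=\nu_g$ in a fixed complement of $V^0$ in $V$ with $\nu_g(x)\sim(x-g^{-1}\tilde r)^{q-1}$ as $x\to g^{-1}\tilde r$.

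The set $\mathcal O$ is open, and $\nu_g$ is continuous on it. In case 2, we have $g_*\nu_g=O(\mathrm{dist}(x,\tilde r)^{q-1})$ near $\tilde r$, locally uniformly in $g$. By Lemma 7 and dominated convergence, $\Gamma$ is continuous on $\mathcal O$.

By Fubini's theorem, fix $\tilde\omega$ such that, for every $l\ge0$, almost every $g$ lies in $\mathcal O$ and satisfies (15). The case $l=0$ shows that $\mathcal O$ contains the identity. Since $\lambda_a\ne\lambda_r$, Lemma 6 shows that the supports of the laws of $g$ have dense union in $\mathrm{Diff}$. Hence $\Gamma=0$ on $\mathcal O$.

*The identity is false.* Differentiate $\Gamma$ at the identity along the flow of a vector field $X$ that vanishes at $a$ and near $\tilde r$. Along this flow $\nu_g=\nu$ is constant, so
$$\big\langle\nu,\ (\chi-\chi(a))^{p-1}\chi'X\big\rangle=0 .$$
In case 1, choose $X=(x-a)^2$ near $a$. The test function then vanishes at $a$ to order exactly $p+1$, which is the order of $\nu$. In case 2, choose a nonzero $X\ge0$ supported in a short arc that avoids $a$ and $\tilde r$ and on which $\nu\ne0$. The integrand then has constant sign, because $\chi$ is strictly monotone. In both cases the pairing is nonzero, a contradiction. ∎

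The remaining possibility is removed by reversing time.

**Lemma 9.** *There is an oscillator of the form (1), with a rich renewal input, that has the same exponents $\Lambda_j(\epsilon)$ but has $\lambda_a$ and $\lambda_r$ exchanged.*

*Proof.* Let $\mathcal L'$ be the Fokker–Planck operator with drift $-1-\epsilon^2(b-\sigma\sigma')$ and noise coefficient $\epsilon\sigma$. Direct differentiation gives
$$\partial_x\,e^{t\mathcal L^*}=e^{t\mathcal L'}\partial_x,\qquad \partial_x(h\circ F)=(F^{-1})_*\partial_xh .$$
Therefore $\partial_xH_{n+1}^*=(F_{A_0}^{-1})_*K_n\,e^{I_n\mathcal L'}\partial_x$, where
$$K_n=e^{I_0\mathcal L'}(F_{A_1}^{-1})_*\cdots e^{I_{n-1}\mathcal L'}(F_{A_n}^{-1})_* .$$
After the reflection $x\mapsto-x$, the operator $K_n$ has the law of the $n$-step product for
$$\check b(x)=(b-\sigma\sigma')(-x),\quad\check\sigma(x)=\sigma(-x),\quad\check F_A(x)=-F_A^{-1}(-x),\quad(\check A_n,\check I_n)=(A_{-n},I_{-n-1}).$$

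For fixed $\epsilon$, the operators $e^{I_n\mathcal L'}\partial_x$, $(F_{A_0}^{-1})_*$ and $\partial_x^{-1}$ are uniformly bounded on $L_0^2$; the first is bounded by (6). So the singular values of $H^0_{n+1}$ are at most a constant times those of $K_n|_{L_0^2}$. This gives $\Lambda_j\le\check\Lambda_j$. The construction is an involution, so equality holds.

Conditions (R1) and (R3) are preserved. So is (R2), because $\check F_A+I$ and $F_A+I$ have the same rotation number. The new attractor and repeller are $-F_{A_0}(r)$ and $-F_{A_0}(a)$, which exchanges the two exponents. ∎

*Proof of Theorem 2.* Reliability is Lemma 6. By Theorem 1, we may assume that $\lambda_a\ne\lambda_r$, and we need only show that $\liminf S_{2k}\ge\Sigma_{2k}$ for every $k$.

Suppose that this fails, and apply Lemma 8 to both oscillators of Lemma 9. Then $\mu_{2k-1}>\mu_{2k}$, and each is an integer multiple of both $\lambda_a$ and $\lambda_r$. No multiple of $\lambda_a$ or $\lambda_r$ lies strictly between them. Hence $\mu_{2k}-\mu_{2k-1}$ equals both $\lambda_a$ and $\lambda_r$, a contradiction. ∎

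### C. Explicit memory rates

Let the amplitude be a constant $A$ with $0<|A|<1$. Let the intervals be i.i.d. and uniformly distributed on an interval of length $1$. Then $a$ and $F_A(r)$ are uniformly distributed, so
$$\lambda_a=\int_0^1\log F_A'\,dx,\qquad\lambda_r=\int_0^1\log(F_A^{-1})'\,dx .$$
Put $c_A=\sqrt{1-A^2}$. We use the standard integrals $\int_0^1\log(1+A\cos2\pi x)\,dx=\log\frac{1+c_A}2$ and $\int_0^1A\cos2\pi x\,\log(1+A\cos2\pi x)\,dx=1-c_A$.

For the Poincaré oscillator (2),
$$F_A'(x)=\frac{1+A\cos2\pi x}{|1+Ae^{2\pi ix}|^2},\qquad (F_A^{-1})'(x)\,(F_A^{-1})'(x+\tfrac12)=\frac{1-A^2}{1-A^2\sin^22\pi x}.$$
It follows that
$$e^{\lambda_a}=\frac{1+c_A}2,\qquad e^{\lambda_r}=\frac{2c_A}{1+c_A}.$$
These are the arithmetic and harmonic means of $1$ and $c_A$, so the attractor governs the memory. At the amplitude $A=0.95$ used in [1], the exponents $\Lambda_1,\Lambda_2,\Lambda_3$ tend to approximately $-0.42$, $-0.74$ and $-0.84$.

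For the sinusoidal curve $F_A(x)=x+\frac A{2\pi}\sin2\pi x$, we obtain instead
$$\lambda_a=\log\frac{1+c_A}2,\qquad \lambda_r=c_A-1-\log\frac{1+c_A}2>\lambda_a .$$
Here the repeller governs the memory at every amplitude. As $|A|\to1$, the limiting memory time $1/|\lambda_r|$ exceeds $1/|\lambda_a|$ by the factor $\log2/(1-\log2)\approx2.26$.

### D. Shortening of memory by arbitrarily weak noise

**Theorem 3.** *Take the curve $F_A$ of (2) with $A=0.95$, and additive noise, $b=0$ and $\sigma=1$. There is a reliable stationary ergodic sequence of intervals for which*
$$\liminf_{\epsilon\to0}\Lambda_1(\epsilon)=\tfrac32\mu_1 .$$
*The probability that $I_0\ne1$ can be made arbitrarily small.*

*Proof.* The construction exchanges a fast and a slow direction at rare times, as in [9]. We must do so without disturbing the noiseless exponents.

We build interval sequences of periods $N_i$. The period map $g_i$ will have exactly two fixed points, a hyperbolic attractor $a_i$ and a hyperbolic repeller $r_i$. With a uniformly random time origin, such an input is reliable. We start from $I\equiv1$, for which $\lambda_a=-\log1.95$ and $\lambda_r=\log0.05$. The inequalities $\lambda_r<2\lambda_a<0$ will be kept with a fixed margin.

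*Choice of the perturbation.* At stage $i$, Theorem 1 provides $\epsilon_i<2^{-i}$ such that $\Lambda_1+\Lambda_2<3\lambda_a^{(i)}+2^{-i}$. Let $\mathbf M$ be the period operator on $L_0^2$ at this noise strength, and let $\alpha_1,\alpha_2$ be its two eigenvalues of largest modulus. Then $|\alpha_1\alpha_2|=e^{N_i(\Lambda_1+\Lambda_2)}$. We claim that there is $t>0$ with $a_i+t\ne r_i$ in $\mathbb T$ and
$$\|\mathbf M^ne^{t\mathcal L}\mathbf M^n\|\le|\alpha_1\alpha_2|^ne^{o(n)}. \tag{16}$$

If $|\alpha_1|=|\alpha_2|$, the bound holds for every $t$. Otherwise $\alpha_1$ is real and simple. Its spectral projection satisfies $\Pi e^{t\mathcal L}\Pi=\zeta(t)\Pi$, where
$$\zeta(t)=\mathrm{Re}\sum_{j\ge1}c_je^{-2\pi\mathrm i jt-2\pi^2j^2\epsilon_i^2t}$$
with bounded coefficients. Either $\zeta$ vanishes identically, or its lowest nonzero mode dominates for large $t$. In the second case it has zeros with asymptotic spacing at most $1/2$. So $\zeta$ has a zero with $a_i+t\ne r_i$. Expanding $\mathbf M^n=\alpha_1^n\Pi+\mathbf M^n(\mathrm{Id}-\Pi)$ proves (16).

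*The next stage.* Repeat the period $n$ times, with $n$ large and even, and lengthen the last interval by $t$. Then $N_{i+1}=nN_i$ and $g_{i+1}=g_i^n+t$.

Since $a_i+t\ne r_i$, the map $g_{i+1}$ contracts a small neighborhood of $a_i+t$ into itself for large $n$. Its inverse does the same near $r_i$, and there are no other fixed points. The new attracting and repelling orbits are within any prescribed distance of the old ones, except during a number of steps per period that is bounded independently of $n$. In particular, their exponents tend to the old ones as $n\to\infty$.

Choose increasing times $m_i$ with the following property. At stage $i$, for every time origin, $f^{m_i}$ maps the complement of $B(r,2^{-i})$ into the $2^{-i}$-neighborhood of the attractor, and the analogous statement holds backward in time. Let $\delta_i$ be the least distance between attractor and repeller at any time in stages $0,\dots,i$. Now take $n$ so large that:

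- $t/N_{i+1}<2^{-i}$, and the exponents change by less than $2^{-i}$ while keeping their margin;
- the left side of (16) is at most $\exp[2N_{i+1}(\frac32\lambda_a^{(i)}+2^{-i})]$;
- for all but a fraction $2^{-i}$ of time origins, the two stages have the same inputs at times $|j|\le m_i$, and their attractors and repellers at these times differ by less than $2^{-i-3}\delta_i$.

*The limit.* Choose the origin according to Haar measure on the odometer $\varprojlim\mathbb Z/N_i$. By the Borel–Cantelli lemma, the inputs converge to a stationary ergodic input with $\mathbb EI_0<\infty$. The attractors and repellers converge to distinct equivariant points, and the exponents converge by dominated convergence. The probability that $I_0\ne1$ is at most $\sum_i1/N_{i+1}$.

Let $J$ be a closed arc avoiding $r$. For large $i$, the arc $f^{m_i}J$ lies within $2^{1-i}$ of the attractor. By (4), there is a random radius $\rho>0$ such that $B(a,\rho)$ shrinks to a point. Since $\mathbb P(\rho\circ\theta^{m_i}>2^{1-i})\to1$, this event occurs for infinitely many $i$ almost surely. Hence $|f^nJ|\to0$. The backward statement follows in the same way. These properties determine $a$ and $r$ from the input, which is therefore reliable, with $\mu_1=\lambda_a$.

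Later stages only lengthen intervals at the ends of blocks of $2N_{i+1}$ steps. At noise $\epsilon_i$, each block of the limiting input therefore has the form $e^{t'\mathcal L}\mathbf M^ne^{t\mathcal L}\mathbf M^n$ with $t'\ge0$. Since $e^{t'\mathcal L}$ is an $L^2$ contraction,
$$\Lambda_1(\epsilon_i)\le\tfrac32\lambda_a^{(i)}+2^{-i}.$$
Let $i\to\infty$. Theorem 1 supplies the opposite inequality. ∎

## IV. Discussion

For rich renewal input, Theorem 2 answers the question of [1] about products of SPTOs in the weak-noise limit of the phase model. The noncommuting factors affect the Lyapunov spectrum only through two numbers computed from the noiseless maps.

These numbers correspond to two kinds of memory. One is the displacement of the bulk of the trials near the attractor, which decays with exponent $\lambda_a$. The other is the fraction of trials that remain near the repeller, which decays with exponent $\lambda_r$. The usual reliability exponent detects only the first. The sinusoidal example shows that the second can last more than twice as long.

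Theorems 1 and 3 show what changes when the input has long correlations. A specially timed interval can move the attractor close to the repeller and convert a slowly decaying mode into a faster one. Such conversions can change $\Lambda_1$ by a finite amount at arbitrarily small noise strengths. They cannot change the limiting sum $\Lambda_1+\Lambda_2$, because this sum is controlled from below by the probability that three oscillators avoid one another.

Several cases are not covered. We have not treated a finite relaxation rate or noninvertible phase transition curves, for which the count of sign changes is unavailable. We have used exact transition operators rather than their Gaussian approximations, and we have obtained no rate of convergence in $\epsilon$. For reliable renewal inputs that violate (R2), such as those with finitely many interval values, Theorem 1 applies, but we have not proved convergence of the individual exponents when $\lambda_a\ne\lambda_r$.
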